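# Embedding Hybrid Systems with Corners into Lipschitz Latent Vector Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that an $n$-dimensional hybrid system with transversal guards and invertible resets is reproduced exactly, on every compact set, by a Lipschitz ordinary differential equation in $\mathbb R^{2n}$. The guard may have corners, provided that the resets are consistent and the data are analytic near them. This strengthens a theorem of Teng, Liu and Sreenath, which needs a smooth guard and $2n+1$ dimensions and gives a continuous vector field on the embedded image. We also prove that any smooth encoder that embeds the glued state space bi-Lipschitzly can be turned into such a model by adding one coordinate. In particular, transversally switched systems in $\mathbb R^n$ need only $n+1$ latent dimensions. The bound $2n$ is optimal when $n$ is a power of two, and in general neither the encoder nor the vector field can be made $C^1$.

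## 1. Introduction

A hybrid system alternates between flowing along a vector field and jumping by a reset map. A Neural ODE (Chen et al., 2018) cannot jump, so it can model such a system only in latent coordinates that hide the resets.

Teng, Liu and Sreenath (2026a) showed that such coordinates exist. For $m>2n$, they construct an encoder into $\mathbb R^m$ that identifies each pre-reset state with its post-reset state and matches the two latent velocities. They leave two cases open: the dimension $m=2n$, and guards with corners, where several events occur at once. Corners already appear in the square from which they build their torus and Klein bottle.

Corners change the problem. In Section 6 we give a system on this square for which every $C^1$ encoder with matching velocities creates a false equilibrium. The latent vector field is then continuous, but it no longer determines the motion. We therefore ask: ***How many latent dimensions are needed to reproduce a hybrid system with corners by a well-posed differential equation?***

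**Contribution:** The *general* result is that $2n$ dimensions suffice, with a bi-Lipschitz encoder and a globally Lipschitz vector field (Theorem 3). The *system-dependent* result is that the dynamics cost at most one dimension more than a smooth gluing of the state space (Theorem 4). This gives $n+1$ dimensions for switched systems. Three examples show in what sense the dimension and the regularity are optimal.

## 2. Related Work

Simić et al. (2005) introduced the hybrifold, the space obtained by gluing along the resets. When there are no corners, Burden et al. (2015b, Theorem 3) give it a smooth structure in which the flow is smooth. Together with Whitney (1944), this already yields a smooth model in $\mathbb R^{2n}$, and we claim no novelty for that special case. Whitney's bound has also been used for return maps (Werner et al., 2026) and for stochastic resets (Teng et al., 2026b).

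For intersecting switching surfaces, Burden et al. (2016) prove that the flow is piecewise smooth and has local flow boxes. Appendix A adapts their construction to resets. The changes of coordinates between these boxes are not smooth, so Whitney's theorem no longer applies. We combine his removal of double points with a dimension count for limiting secants. A count of this kind underlies the bi-Lipschitz embedding of $n$-dimensional semialgebraic sets in $\mathbb R^{2n+1}$ (Birbrair et al., 2021).

Other methods alter the system. Convolution gives a smooth approximation (Buzzi et al., 2026). Temporal regularization inserts a delay at each reset (Johansson et al., 1999), and time-freezing adds a clock state and produces a discontinuous vector field (Nurkanović et al., 2021). Theorem 4 borrows the idea of pausing at events from the last two works. Its additional coordinate stores the time shift, which makes the model exact in the original time.

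## 3. Preliminary

### 3.1 Differential and Subanalytic Geometry

**Theorem 1** (Whitney, 1944; see Milnor, 1965, §6).

(a) Every smooth $n$-manifold, $n\ge1$, embeds smoothly in $\mathbb R^{2n}$.

(b) Let $n\ge3$, let $Y$ be a connected smooth $n$-manifold without boundary, and let $\mathcal O\subset\mathbb R^{2n}$ be open and simply connected. Let $g:Y\to\mathcal O$ be a proper immersion whose only self-intersections are finitely many transverse double points. Then $g$ agrees outside a compact set with a smooth embedding $Y\to\mathcal O$.

Part (b) is the Whitney trick. Each double point is cancelled against a newly inserted one, by changes supported near a point and near a disc.

**Theorem 2** (see van den Dries and Miller, 1996). The image of a compact semianalytic set under an analytic map is subanalytic and has no larger dimension. Bounded subanalytic sets are definable in an o-minimal structure. Every nonempty definable set $\Omega$ is a finite union of $C^1$ manifolds and satisfies $\dim(\overline\Omega\setminus\Omega)<\dim\Omega$.

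We also use a standard fact about piecewise maps (cf. Scholtes, 2012).

**Lemma 1** (Selection). If $[0,1]$ is covered by finitely many closed sets, and a map into a pseudometric space is $L$-Lipschitz on each, then it is $L$-Lipschitz on $[0,1]$.

*Proof.* It suffices to compare the endpoints. Put $t_0=0$. If $t_k<1$, one of the sets accumulates at $t_k$ from the right and so contains $t_k$. Let $t_{k+1}$ be its largest point. No set is used twice, so we reach $1$ in finitely many steps. Now apply the triangle inequality. ∎

### 3.2 Hybrid Systems

**Definition 1** (Hybrid system with corners). The system $\mathcal H=(M,S,V,r)$ has the following components.

- (State Space) $M=\{h_1\ge0,\dots,h_q\ge0\}$, where the $h_j$ are smooth functions on a Riemannian $n$-manifold $\hat M$ without boundary. Neither space need be connected or compact.
- (Dynamics) $V$ is a smooth vector field on $\hat M$, with local flow $\varphi$.
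- (Guard) $S$ is the part of $M$ on the *exit hypersurfaces* $\{h_j=0,\ Vh_j<0\}$. The landing set $R$ is the part on the *entry hypersurfaces* $\{h_j=0,\ Vh_j>0\}$.
- (Reset) $S=\bigcup S_i$ and $R=\bigcup R_i$ are finite unions of closed sets. Each $r_i:S_i\to R_i$ is a bijection that extends to a diffeomorphism between open subsets of an exit and an entry hypersurface.

The differentials $dh_j$ need not be independent. A *forward chain* is a sequence $x,r_{i_1}(x),r_{i_2}r_{i_1}(x),\dots$ of instantaneous resets. Backward chains use the inverses.

**Assumption 1.** $M$ is locally quasiconvex: locally, any two points are joined by a path in $M$ of length at most a constant times their distance.

**Assumption 2.** $Vh_j\ne0$ on $M\cap\{h_j=0\}$.

**Assumption 3.** For each $x\in M$, all maximal forward chains from $x$ are finite and end at the same point $x^+$. Likewise, all maximal backward chains are finite and end at the same point $x^-$.

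Assumption 1 holds for every manifold with corners and every Lipschitz domain. Assumption 3 says that the order in which simultaneous events are resolved does not matter.

Let $\sim$ be the equivalence relation generated by $x\sim r_i(x)$, and let $\pi:M\to N:=M/{\sim}$ be the projection to the hybrifold. The points $x^\pm$ depend only on $z=\pi(x)$, so we write them as $z^\pm$. Points of $M^\circ:=M\setminus(S\cup R)$ are equivalent only to themselves.

As in Burden et al. (2015a), $N$ carries the quotient distance
$$d_N(z,z')=\inf\sum_{l=1}^k d(x_l,x_l'),\qquad \pi x_1=z,\quad x_l'\sim x_{l+1},\quad \pi x_k'=z',$$
where $d$ is the Riemannian distance truncated at $1$. An *execution* is a curve $z(\cdot)$ in $N$ such that, for every $t$ and all small $s\ge0$,
$$z(t\pm s)=\pi\big(\varphi_{\pm s}(z(t)^\pm)\big).$$
Appendix A shows that $d_N$ is a metric and that the executions form a locally Lipschitz local flow $\Phi$.

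A point of $M$ is a *corner* if two of the $h_j$ vanish there, or if it lies in two members of the list $S_1,S_2,\dots,R_1,R_2,\dots$. Let $K\subset N$ be the image of the set of corners.

**Assumption 4.** Some neighborhood of $\pi^{-1}(K)$ in $\hat M$ has a compatible real-analytic structure in which $V,h_j,r_i$ are analytic, the $S_i$ are semianalytic, and the corners form a semianalytic set of dimension at most $n-2$.

This assumption is vacuous if there are no corners.

### 3.3 Generic Linear Maps

Call a set *$k$-rectifiable* if countably many Lipschitz images of subsets of $\mathbb R^k$ cover it.

**Lemma 2.** If $E\subset\mathbb R^D\setminus\{0\}$ is $(m-1)$-rectifiable, then $E\cap\ker A=\emptyset$ for almost every $A\in\mathbb R^{m\times D}$.

*Proof.* Where $v_j\neq0$, the equation $Av=0$ gives the $j$-th column of $A$ as a locally Lipschitz function of $v$ and the other columns. Since $(m-1)+m(D-1)=mD-1$, the exceptional matrices form an $(mD-1)$-rectifiable set. ∎

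## 4. Problem Formulation

Fix a compact set $Q\subset N$. If $M$ is compact, one can take $Q=N$.

**Definition 2.** A *Lipschitz representation* over $Q$ in $\mathbb R^m$ consists of an encoder $f$ into $\mathbb R^m$, defined near $\pi^{-1}(Q)$, and a globally Lipschitz vector field $W$ on $\mathbb R^m$, such that:

- **(C-1)** $f(r_i(x))=f(x)$, so that $f=\bar f\circ\pi$.
- **(C-2)** Every execution satisfies $\frac d{dt}\bar f(z(t))=W(\bar f(z(t)))$ whenever $z(t)\in Q$, including at reset times.
- **(C-3)** $\bar f$ is a bi-Lipschitz embedding of $Q$.

For a smooth encoder and a smooth guard, (C-2) gives $Df(x)V(x)=Df(r(x))V(r(x))$. These conditions therefore imply the three conditions of Teng et al. (2026a).

They also make the model stable. If $W$ is $L$-Lipschitz and $\|\hat W-W\|_\infty\le\varepsilon$, then by Grönwall's inequality every solution $u$ of $\dot u=\hat W(u)$ satisfies
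$$|u(t)-\bar f(z(t))|\le\big(|u(0)-\bar f(z(0))|+\varepsilon t\big)e^{Lt}$$
as long as the execution stays in $Q$.

**Problem 1.** For which $m$ does a Lipschitz representation exist?

## 5. Main Result

**Theorem 3** (Lipschitz Representation in Dimension $2n$). Let $\mathcal H$ satisfy Assumptions 1–4, and let $Q\subset N$ be compact. For every $m\ge2n$, there is a Lipschitz representation over $Q$ in $\mathbb R^m$. Moreover:

1. There is a map $F:N\to\mathbb R^D$ such that, for $m>2n$, one can take $\bar f=AF$ for almost every matrix $A$.
2. If there are no corners, one can take $f$ to be a $C^\infty$ immersion and $W$ to be $C^\infty$.

*Proof.* We outline the argument here and give it in full in Appendix B. The map $F$ is assembled from flow boxes. It is smooth except on a set $B$ swept out by short orbit segments through the corners. Its limiting secant directions have dimension at most $2n-1$. Hence a generic projection to $\mathbb R^{2n}$ is locally bi-Lipschitz and has finitely many double points, none on $B$. Since $B$ is tangent to the flow, orbits connect the relevant part of its complement. We remove the double points there by Theorem 1. ∎

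**Remark 1** (Relation to the earlier theorem). In Teng et al. (2026a), $M$ is compact, $S$ and $r(S)$ are disjoint compact hypersurfaces in $\partial M$, and the proof uses that $V$ is transverse to them at every point. Attach an open outer collar to the remaining boundary components and extend $V$. Assumptions 1–4 then hold with no corners, and $Q=\pi(M)$ is the original hybrifold.

If $S$ has a boundary, first extend $r$ to a slightly larger compact domain $S'\subset\partial M$. Choose a small smooth $\beta\ge0$ on $S'$ with zero set $S$. Attach to all of $\partial M$ an open collar of width less than $\min_{\partial S'}\beta$, following $V$ over $S'$ and $-V$ over $r(S')$. Cut it off along the guard and landing set of the reset $\varphi_{\beta(x)}(x)\mapsto\varphi_{-\beta(x)}(r(x))$. Again there are no corners.

Many hybrifolds fit into far fewer than $2n$ dimensions. The next theorem takes advantage of this and does not need Assumption 4.

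**Theorem 4** (One Additional Dimension). Let $\mathcal H$ satisfy Assumptions 1–3. Suppose that a smooth map $e:M\to\mathbb R^k$ satisfies (C-1) and induces a bi-Lipschitz embedding $\bar e$ of a neighborhood of the compact set $Q$. Then there is a Lipschitz representation over $Q$ in $\mathbb R^{k+1}$. Its encoder can be taken arbitrarily close to $(e,0)$ in the uniform norm.

*Proof.* Appendix C constructs a small time shift $\delta$ such that $\Phi_{\delta(z)}(z)$ comes to rest whenever it meets the guard. It then verifies Definition 2 for
$$\bar f(z)=\big(\bar e(\Phi_{\delta(z)}(z)),\ \delta(z)\big).\tag{1}$$
Coming to rest removes the velocity jumps, and the last coordinate undoes the shift. ∎

**Corollary 1** (Switched systems). Let $g_1,\dots,g_q$ be smooth functions on an open set $U\subset\mathbb R^n$. For $b\in\{\pm1\}^q$, let a smooth vector field $V_b$ on $U$ govern the region $M_b=\{b_jg_j\ge0\text{ for all }j\}$. Suppose that whenever $g_j(x)=0$, the numbers $V_bg_j(x)$ with $x\in M_b$ are nonzero and have the same sign. Then the system has a Lipschitz representation in $\mathbb R^{n+1}$ over every compact subset of $U$.

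The switching surfaces may be tangent to one another, and their number is arbitrary. The proof is in Appendix C.3.

Similarly, the cube $[0,1]^n$ with opposite faces glued needs at most $n+2$ dimensions for any smooth $V$ with positive components, because the $n$-torus embeds in $\mathbb R^{n+1}$.

## 6. Analytical Examples

### 6.1 The Dimension

**Proposition 1.** Let $\alpha(n)$ be the number of ones in the binary expansion of $n$. Some compact system without corners requires $m\ge2n+1-\alpha(n)$. Thus Theorem 3 is optimal when $n$ is a power of two, and within $\log_2n$ of optimal for every $n$.

*Proof.* Write $n=\sum 2^{k_i}$ with distinct $k_i$. The manifold $\prod\mathbb{RP}^{2^{k_i}}$ has $\bar w_{n-\alpha(n)}\ne0$, so it has no topological embedding in $\mathbb R^{2n-\alpha(n)}$ (Thom, 1952; see Skopenkov, 2008, §2). Cut it along a small sphere, choose $V$ transverse to that sphere, and let the reset undo the cut. ∎

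### 6.2 The Encoder Cannot Be $C^1$

On $M=[0,1]^2$, take
$$r_1(1,s)=(0,s),\qquad r_2(s,1)=(s,0),\qquad V(x)=\frac{(1,1)}{1+x_1x_2}.$$
Assumptions 1–4 hold, and $V$ has no zeros.

**Proposition 2.** In any dimension $m$, if $f\in C^1(M,\mathbb R^m)$ has matching values and velocities across the resets, then $Df\,V=0$ at the corners.

*Proof.* Differentiate (C-1) along the edges. At the corner $(i,j)$, this shows that $\partial_1f=a_i$ is independent of $j$ and $\partial_2f=b_j$ is independent of $i$. The velocity $v=Df\,V$ is the same at all four corners, so $a_i+b_j=(1+ij)v$. Summing these equations with signs $(-1)^{i+j}$ gives $v=0$. ∎

If $f$ embeds the hybrifold, the latent equation thus has two solutions starting at $f(0,0)$: the constant one and the encoded execution.

### 6.3 The Vector Field Cannot Be $C^1$

Define $H$ on the first quadrant by
$$(1,0)\mapsto(2,0),\quad(2,1)\mapsto(4,8),\quad(1,2)\mapsto(\tfrac14,1),\quad(0,1)\mapsto(0,\tfrac12),$$
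and linearly on the three cones between these vectors. Extend it to a homeomorphism of $\mathbb R^2$ by reflection in the axes. Let $M=\mathbb R^2\times[0,1]$ and $V=\partial_t$, with the reset $(y,1)\mapsto(Hy,0)$ on each cone. Assumptions 1–4 hold.

**Proposition 3.** No Lipschitz representation over $Q=\pi(\{|y|\le1\})$ has $W\in C^1$.

*Proof.* Suppose one does. Put $g(y)=f(y,0)$ and normalize $g(0)=0$. The time-one map $\Psi$ of $W$ is a $C^1$ diffeomorphism with $\Psi\circ g=g\circ H$ near $0$. By Arzelà–Ascoli, $g(\varepsilon\,\cdot)/\varepsilon$ converges along some sequence $\varepsilon\to0$ to a bi-Lipschitz map $g_0$. It satisfies $Ag_0=g_0\circ H$, where $A=D\Psi(0)$.

On the first and third cones, $H$ equals $\operatorname{diag}(2,8)$ and $\operatorname{diag}(\frac14,\frac12)$. Hence $H^k(2,1)\to0$ as $k\to\pm\infty$. The nonzero vector $g_0(2,1)$ then lies in both the stable and the unstable subspace of $A$, which is impossible. ∎

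## 7. Discussions and Limitations

**Consistency at corners:** Suppose two maximal chains from one point end at different states. Under any encoder that embeds the hybrifold, the orbits through these states give two latent solutions through the same point. The common endpoint in Assumption 3 is therefore necessary.

**Analyticity:** We do not know whether $2n$ dimensions suffice for arbitrary $C^\infty$ corners. Theorem 4 and Corollary 1 do cover such corners.

**Dimension bound:** We do not determine the optimal bound when $n$ is not a power of two, nor whether the additional coordinate in Theorem 4 is ever needed.

**Irreversible systems:** Solutions of a Lipschitz equation never merge. Resets that merge executions, and Zeno executions that come to rest in finite time, therefore admit no Lipschitz representation. We also do not treat grazing.

## 8. Conclusions

Consistent analytic corners do not prevent an exact, well-posed latent model, and $2n$ dimensions suffice for one. When a smooth bi-Lipschitz gluing map is available, one additional coordinate suffices. In both cases the encoder must in general be allowed to be nonsmooth.

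## Appendix A. Topology of the Hybrifold

This appendix uses Assumptions 1–3.

### A.1 The Quotient

**Lemma 3.** The map $\pi$ is closed and has finite fibers. Hence $\pi$ is proper, $N$ is locally compact, Hausdorff and second countable, and $K$ is closed. Each initial state determines a unique maximal execution.

*Proof.* The class $z$ consists of the points on backward chains from $z^+$, so it is finite by König's lemma.

Let $x_\nu\to x$ and $x_\nu'\sim x_\nu$. The sets $S_i,R_i$ are closed, so a limit of chains with a fixed sequence of indices is a chain. A chain cannot repeat a point. Thus, for large $\nu$, the lengths of the chains from $x_\nu$ are bounded by the size of the class of $x$. Along a subsequence, $x_\nu^+$ therefore converges to a point of that class. The same argument for backward chains from $x_\nu^+$ gives a subsequence of $x_\nu'$ converging to a point of that class.

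So saturations of closed sets are closed, and $\pi$ is closed. The listed topological properties are preserved by closed maps with compact fibers.

By Assumption 2, $\varphi_{\pm s}(z^\pm)\in M^\circ$ for small $s>0$, so executions exist locally. The set of times at which two executions agree is open by definition, and closed because $N$ is Hausdorff. ∎

### A.2 Flow Boxes

Write points of $\mathbb R^n$ as $(y,t)\in\mathbb R^{n-1}\times\mathbb R$.

**Lemma 4.** For each $z\in N$ and each sufficiently small $\tau>0$, there is a bi-Lipschitz homeomorphism $c$ from an open neighborhood $O$ of $z$ onto a cube, with $c(z)=0$, such that:

(a) The executions in $O$ are given by $\dot y=0$, $\dot t=1$.

(b) Finitely many relatively closed sets $E_w$ cover $\pi^{-1}(O)$. On each, $c\circ\pi$ agrees with a smooth bi-Lipschitz chart $\xi_w$ of $\hat M$ that takes $V$ to $\partial_t$.

(c) $\Phi_\tau(O)\subset\pi(M^\circ)$, and $c=\xi\circ\pi^{-1}\circ\Phi_\tau-(0,\tau)$ for a smooth chart $\xi$.

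(d) If the data are analytic near $\pi^{-1}(z)$ as in Assumption 4, then the $\xi_w$ are analytic and the $E_w$ are semianalytic.

*Proof.* **Itineraries.** Choose a chart $\xi$ centered at $z^+$ that takes $V$ to $\partial_t$. This requires $V(z^+)\ne0$, which Assumption 2 guarantees unless $z^+\in M^\circ$. At an equilibrium in $M^\circ$ there is no such chart, and there the lemma is to be read with (a) and the condition on $V$ in (b) omitted: we take $c=\xi\circ\varphi_\tau\circ\pi^{-1}-(0,\tau)$ for an ordinary chart $\xi$ with $\xi(z^+)=(0,\tau)$. Assume from now on that $V(z^+)\neq0$.

Let $w$ be a maximal forward chain, with indices $i_1,\dots,i_k$, from a point $a\in\pi^{-1}(z)$. For $x=x_0$ near $a$ in $\hat M$, define
$$p_l=\varphi_{s_l}(x_{l-1}),\qquad x_l=r_{i_l}(p_l),$$
where $s_l$ is the small signed time of flight to the exit hypersurface carrying $S_{i_l}$. These are smooth functions of $x$. Put
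$$\xi_w(x)=\xi(x_k)-\Big(0,\sum_l s_l\Big),\qquad E_w=\{x\in M:\ s_l\ge0\text{ and }p_l\in S_{i_l}\text{ for all }l\}.$$
The set $E_w$ is relatively closed. The map $\xi_w$ is the composition of $\xi$ with the local diffeomorphisms $\varphi_s(p)\mapsto\varphi_s(r_{i_l}(p))$, which preserve $V$. So it is a chart taking $V$ to $\partial_t$.

Every $x\in M$ near $a$ lies in some $E_w$. We prove this by induction on the length of the longest chain from $a$. If $a\notin S$, use the empty chain. Otherwise the orbit of $x$ reaches $S$ in a time tending to $0$ as $x\to a$. It does so at a point $p$ of some $S_i$ that contains $a$, and the induction hypothesis applies to $r_i(p)$.

**The chart.** For $x\in E_w$, the flight segments stay in $M$, because each $h_j$ is positive or monotone along them. They therefore form the start of the execution from $\pi x$. Choose $\tau$ so that $\varphi_{(0,\tau]}(z^+)$ lies in $M^\circ$ and in the domain of $\xi$. For $x\in E_w$ close to $a$,
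$$\Phi_\tau(\pi x)=\pi\,\xi^{-1}\big(\xi_w(x)+(0,\tau)\big).$$
Define $c$ by (c). Then $c\circ\pi=\xi_w$ on $E_w$, so $c$ is continuous near $z$. It is injective by uniqueness of executions, and $c(\Phi_sz')=c(z')+(0,s)$ for small $s$.

To see that $c$ attains every small $u$, follow $\varphi$ backward from $\xi^{-1}(u+(0,\tau))$ for time $\tau$, stopping early if $R$ is reached. As $u\to0$, the endpoint tends to $z^+$ and the unspent time tends to $0$. By the itinerary argument in reversed time, the execution continues for the unspent time and ends at a point $z'$ that tends to $z$. By construction, $c(z')=u$. Since $N$ is locally compact, $c$ restricts to a homeomorphism from an open neighborhood of $z$ onto a cube.

**Lipschitz bounds.** On the closed set $c(\pi E_w)$ we have $c^{-1}=\pi\circ\xi_w^{-1}$. Lemma 1, applied along segments, shows that $c^{-1}$ is Lipschitz. Applied along the paths of Assumption 1, it shows that $c\circ\pi$ is locally Lipschitz.

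Let $\chi$ be a smooth compactly supported function of $c$ that equals $1$ near $z$. Then $(\chi,\chi c)\circ\pi$ is Lipschitz on $M$ and constant on classes. So $(\chi,\chi c)$ is Lipschitz for $d_N$. It follows that $d_N$ is a metric inducing the quotient topology, and that $c$ is bi-Lipschitz on a smaller box.

Finally, (d) follows from the formulas when $\xi$ is chosen analytic. ∎

We call all of these charts *boxes*, including the ordinary charts at equilibria. By the lemma, $\Phi$ is a locally Lipschitz local flow.

### A.3 The Smooth Part and Adapted Maps

A class outside $K$ is either a point of $M^\circ$ or a pair $\{x,r_i(x)\}$ at which two half-spaces are glued. Small boxes centered at such classes are smoothly compatible. They make $N\setminus K$ a smooth manifold with a smooth flow, as in Burden et al. (2015b). By Lemma 4(c),
$$\text{any box }c\text{ is a smooth chart near }z'\text{ if }\Phi_{[0,\tau]}(z')\cap K=\emptyset.\tag{2}$$

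Call a map $u$ on an open subset of $N$ *adapted* if $\dot u(z):=\frac d{dt}\big|_{t=0}u(\Phi_tz)$ exists everywhere and both $u$ and $\dot u$ are locally Lipschitz. Boxes are adapted. So are smooth maps on $N\setminus K$ and smooth functions of adapted maps.

**Lemma 5.** Let $\bar f$ be adapted near $Q$, and injective and locally bi-Lipschitz on $Q$. Then $\bar f\circ\pi$ is the encoder of a Lipschitz representation.

*Proof.* By compactness, $\bar f|_Q$ is bi-Lipschitz. Hence $W=\dot{\bar f}\circ(\bar f|_Q)^{-1}$ is Lipschitz on $\bar f(Q)$. Each component extends to a Lipschitz function on $\mathbb R^m$ (McShane, 1934). ∎

## Appendix B. Proof of Theorem 3

Choose an open set $N_0\supset Q$ that is a finite union of balls, each relatively compact in a box. Its frontier is $(n-1)$-rectifiable. For small $\tau>0$, put
$$B=\{z\in\overline{N_0}:\ \Phi_{[0,\tau]}(z)\cap K\ne\emptyset\}.$$
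By Assumption 4, $K$ is $(n-2)$-rectifiable. Hence the compact set $B$ is $(n-1)$-rectifiable, and so is the union of all orbits that meet $K$. As $\tau\to0$, the set $B$ shrinks to $K\cap\overline{N_0}$. We take $\tau$ so small that the data are analytic near $\pi^{-1}(B)$.

### B.1 An Embedding in High Dimension

Around each point of $\overline{N_0}$, choose a box constructed with time at most $\tau$. At points of $B$, choose it as in Lemma 4(d). At other points, choose it disjoint from $B$.

Select finitely many of these boxes $c_\alpha$, with cutoffs $\chi_\alpha$ that are smooth compactly supported functions of $c_\alpha$, so that the interiors of the sets $\{\chi_\alpha=1\}$ cover $\overline{N_0}$. Define
$$F_0=(\chi_\alpha,\ \chi_\alpha c_\alpha)_\alpha,\qquad F=(F_0,\ |F_0|^2).$$
The map $F$ is adapted. It is injective on $\overline{N_0}$ and bi-Lipschitz near each point of that set. By (2), it is smooth near $\overline{N_0}\setminus B$. Its image lies on a paraboloid, so no three distinct image points are collinear.

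Let $T$ be the set of limits of the unit secants
$$\frac{F(z_\nu)-F(z'_\nu)}{|F(z_\nu)-F(z'_\nu)|},$$
where $z_\nu\ne z_\nu'$ converge to a common point of $\overline{N_0}$.

**Lemma 6** (Limiting secants). $T$ is $(2n-1)$-rectifiable.

*Proof.* We claim that each $z\in\overline{N_0}$ has a compact neighborhood $U$ on which $F=G\circ\kappa$, where $G$ is smooth, $\kappa$ is bi-Lipschitz, and $\kappa(U)$ is subanalytic of dimension at most $n$.

If $z\notin B$, let $\kappa$ be a smooth chart and $U$ a coordinate ball.

If $z\in B$, let $\kappa$ list the boxes $c_\alpha$ with $z\in\operatorname{supp}\chi_\alpha$. All of these satisfy Lemma 4(d), and near $z$ the map $F$ is a smooth function of $\kappa$. Let $U=\pi(M\cap\bigcup_aD_a)$, where $D_a$ is a small closed analytic ball around $a\in\pi^{-1}(z)$. Then $\kappa(U)$ is the finite union of the images of the compact semianalytic sets $D_a\cap\bigcap_\alpha E_{w_\alpha}$ under the analytic maps $(\xi_{w_\alpha})_\alpha$. This proves the claim.

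The set
$$\Omega=\Big\{\Big(u,u',\frac{u-u'}{|u-u'|}\Big):\ u,u'\in\kappa(U),\ u\ne u'\Big\}$$
is definable and has dimension at most $2n$. By Theorem 2, $\overline\Omega\setminus\Omega$ is $(2n-1)$-rectifiable. A limiting secant at an interior point of $U$ has the form $DG(u)v/|DG(u)v|$ with $(u,u,v)\in\overline\Omega\setminus\Omega$. Here $DG(u)v\ne0$, because $F$ and $\kappa$ are locally bi-Lipschitz. This expression is locally Lipschitz in $(u,v)$, and finitely many sets $U$ suffice. ∎

### B.2 Generic Projection

Let $m\ge2n$. By Lemmas 2 and 6, $T\cap\ker A=\emptyset$ for almost every $A\in\mathbb R^{m\times D}$. For such $A$, the map $g=AF$ is bi-Lipschitz near every point of $\overline{N_0}$. Otherwise, a sequence of unit secants would converge to an element of $T\cap\ker A$.

The differences $F(z)-F(z')$, for $z\neq z'$ in $\overline{N_0}$, form a $2n$-rectifiable set. If $m>2n$, Lemma 2 shows that $g$ is also injective on $\overline{N_0}$ for almost every $A$. Lemma 5 now proves the theorem for $m>2n$, together with assertion 1.

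### B.3 The Case $m=2n$, $n\ge3$

Only finitely many components of $N$ meet $Q$, and their images can be translated apart. We may therefore assume that $N$ and $N_0$ are connected.

**Lemma 7** (One smooth component suffices). For small $\tau$, some component $Y$ of $N_0\setminus B$ satisfies $Q\subset\overline Y$.

*Proof.* A closed set of dimension at most $n-2$ does not disconnect a connected $n$-manifold (Hurewicz and Wallman, 1941, Chapter IV). So $N_0\setminus K$ is connected.

Every execution leaves $K$ immediately. Hence $Q$ is covered by finitely many relatively compact open sets $O_l$, with times $t_l\ge0$, such that
$$\Phi_{[0,t_l]}(\overline{O_l})\subset N_0,\qquad\Phi_{t_l}(\overline{O_l})\cap K=\emptyset.$$
Choose a compact connected set $C\subset N_0\setminus K$ that contains all the sets $\Phi_{t_l}(\overline{O_l})$. Take $\tau$ so small that $B\cap C=\emptyset$, and let $Y$ be the component containing $C$.

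If the orbit of a point of $O_l$ avoids $K$, it also avoids $B$, so it joins that point to $C$ within $N_0\setminus B$. Such points are dense in $O_l$, since the others form an $(n-1)$-rectifiable set. ∎

Construct $F$ with this $\tau$. The compact set $Z=\overline Y\setminus Y$ lies in $B\cup\partial N_0$, so it is $(n-1)$-rectifiable. For almost every $A\in\mathbb R^{2n\times D}$, the map $g=AF$ has the following properties.

1. It is locally bi-Lipschitz on $\overline Y$, by B.2. In particular, it is a smooth immersion on $Y$.
2. It satisfies $g(z)\ne g(z')$ for $z\in Z$ and $z'\in\overline Y\setminus\{z\}$. The corresponding differences of $F$ form a $(2n-1)$-rectifiable set, so Lemma 2 applies.
3. Its double points on $Y$ are transverse. This follows from parametric transversality, because $(A,z,z')\mapsto A(F(z)-F(z'))$ is a submersion for $z\ne z'$.
4. It has no triple points on $Y$. Since no three image points of $F$ are collinear, the map
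$$(A,z,z',z'')\mapsto\big(A(F(z)-F(z')),\ A(F(z)-F(z''))\big)$$
is a submersion on distinct triples, and $3n<4n$.

The pairs $z\neq z'$ in $\overline Y$ with $g(z)=g(z')$ form a compact set by property 1. This set lies in $Y\times Y$ by property 2 and is discrete by property 3. Hence it is finite.

Put $\mathcal O=\mathbb R^{2n}\setminus g(Z)$. By property 2, $g$ maps $Y$ into $\mathcal O$. It does so properly, since the preimage in $\overline Y$ of a compact subset of $\mathcal O$ is compact and misses $Z$.

For a smooth path or disc $\Delta$ in $\mathbb R^{2n}$, the difference set $g(Z)-\Delta$ is $(n+1)$-rectifiable and so has measure zero. Thus arbitrarily small translates of $\Delta$ avoid $g(Z)$. It follows that $\mathcal O$ is connected and simply connected.

By Theorem 1(b), we can change $g$ on a compact subset of $Y$ so that it embeds $Y$ smoothly in $\mathcal O$. Call the resulting map on $N$ $\bar f$. It is adapted, because it is smooth on $Y$ and equals $g$ outside that compact set. It is injective and locally bi-Lipschitz on $\overline Y\supset Q$. Lemma 5 applies.

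### B.4 The Case $m=2n$, $n\le2$

It suffices to give $N_0$ a smooth structure whose charts are adapted and locally bi-Lipschitz. Theorem 1(a) and Lemma 5 then finish the proof.

For $n=1$, the set $K$ is empty and A.3 provides this structure.

For $n=2$, the set $K\cap N_0$ is finite. At each of its points, take a small box $c=(y,t)$. By (2), it is a smooth chart off the half-line $\{y=0,\ t\le0\}$. The construction in reversed time gives a box $c'$ that is a smooth chart off $\{y=0,\ t\ge0\}$. Both straighten the flow, so
$$c'=(h(y),\ t+\lambda(y)),\qquad h(0)=\lambda(0)=0.$$
Here $\lambda$ is Lipschitz, and $h$ is bi-Lipschitz and may be taken increasing.

For small $\rho$, choose a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ for $t\le-\rho$ and to $0$ for $t\ge\rho$. On the strip $|y|<\varepsilon$, $|t|<2\rho$, define the adapted map
$$\tilde c=(\tilde y,\tilde t)=(1-\chi(t))\,c+\chi(t)\,c'.$$
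Its increments satisfy
$$\Delta\tilde y=a\,\Delta y+O(\varepsilon)\,\Delta t,\qquad\Delta\tilde t=O(1)\,\Delta y+(1+O(\varepsilon))\,\Delta t,$$
where $a$ lies between two positive constants. For small $\varepsilon$, the map $\tilde c$ is therefore bi-Lipschitz, and it is open by invariance of domain. It is smooth off the compact segment $I=\{y=0,\ |t|\le\rho\}$, so it is a smooth chart there.

Choose the strips pairwise disjoint. The maps $\tilde c$, together with the smooth charts on the complement of the segments $I$, form the required atlas.

### B.5 Summary

Sections B.2–B.4 cover all $m\ge2n$. If there are no corners, $N$ and its flow are smooth by A.3. Embed $N$ by Theorem 1(a), and extend the pushed-forward vector field from a neighborhood of $Q$ by a tubular neighborhood and a cutoff. This proves assertion 2. ∎

## Appendix C. Proof of Theorem 4

Let $\Sigma=\pi(S)=\pi(S\cup R)$, and let $Q'$ be a compact neighborhood of $Q$ on which $\bar e$ is bi-Lipschitz.

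### C.1 The Time Shift

**Lemma 8** (Resting at the guard). There are arbitrarily small adapted functions $\delta$ near $Q$ such that
$$\Phi_{\delta(z)}(z)\in\Sigma\quad\Longrightarrow\quad1+\dot\delta(z)=0.$$

*Proof.* **A function that jumps across the guard.** A point of $\Sigma$ is not an equilibrium, so Lemma 4 gives it a flow box. In that box, $\Sigma$ lies in the finitely many hypersurfaces $\xi_w(\{h_j=0\})$. Near the center, these are smooth graphs $t=a(y)$, by Assumption 2.

By compactness, there are finitely many boxes $O_\alpha$, functions $t_\alpha=t-a_\alpha(y)$, and Lipschitz cutoffs $\chi_\alpha:N\to[0,1]$ compactly supported in $O_\alpha$, such that each point of $\Sigma\cap Q'$ has $t_\alpha=0$ and $\chi_\alpha=1$ for some $\alpha$. Put
$$J=\sum_\alpha\chi_\alpha\operatorname{sgn}t_\alpha .$$
The function $J$ is bounded. Along an execution all its jumps are upward, and the jump at a point of $\Sigma\cap Q'$ is at least $2$.

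There are constants $L\ge1$ and $\rho>0$ such that
$$J(\Phi_uz')\ge J(z)-Lu\qquad\text{for }z,z'\in Q'\text{ and }L\,d_N(z,z')\le u\le\rho.\tag{3}$$
Indeed, $d_N(z,\Phi_uz')\le Cu$ with $C$ independent of $L\ge1$. If $\chi_\alpha$ is nonzero at either of these two points and $\rho$ is small, then $z$ and the segment $\Phi_{[0,u]}(z')$ lie in $O_\alpha$. For $L\ge\operatorname{Lip}t_\alpha$, we get $t_\alpha(\Phi_uz')=t_\alpha(z')+u\ge t_\alpha(z)$. So the $\alpha$-th summand decreases by at most $Cu\operatorname{Lip}\chi_\alpha$. Summing gives (3) for large $L$.

**Inversion.** Take $0<\eta\le1/(2L)$. All times below are $O(\eta)$. For small $\eta$ and $z$ near $Q$, all the points involved therefore stay in $Q'$. Define
$$\sigma_z(s)=s+\eta J(\Phi_sz),\qquad\delta_0(z)=\inf\{s:\sigma_z(s)>0\}.$$
By (3), $\sigma_z$ is strictly increasing. Also $|\delta_0|\le\eta\|J\|_\infty$.

Let $\Lambda$ be a Lipschitz constant of the maps $\Phi_s$ for small $s$. For nearby $z,z'$, put $u=L\Lambda\,d_N(z,z')$. Applying (3) to $\Phi_sz$ and $\Phi_sz'$ gives $\sigma_{z'}(s+u)\ge\sigma_z(s)$, and hence $\delta_0(z')\le\delta_0(z)+u$. By symmetry, $\delta_0$ is locally Lipschitz.

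Fix $z$. Since $\sigma_{\Phi_tz}(s)=\sigma_z(s+t)-t$, we have
$$\theta_0(t):=t+\delta_0(\Phi_tz)=\inf\{s:\sigma_z(s)>t\}.$$
This function is nondecreasing. If $\Phi_{s_*}z\in\Sigma$, then $\sigma_z$ jumps by at least $2\eta$ at $s_*$. So $\theta_0$ equals $s_*$ on an interval of length at least $2\eta$.

**Averaging.** Put
$$\delta(z)=\frac1\eta\int_{-\eta/2}^{\eta/2}\delta_0(\Phi_uz)\,du.$$
Then $\delta=O(\eta)$, and $\delta$ is adapted because
$$\dot\delta=\frac{\delta_0\circ\Phi_{\eta/2}-\delta_0\circ\Phi_{-\eta/2}}{\eta}.$$
The function $\theta(t)=t+\delta(\Phi_tz)$ is the moving average of $\theta_0$ over windows of length $\eta$. It is therefore $C^1$ and nondecreasing.

Suppose that $\Phi_{\delta(z)}z\in\Sigma$, and take $s_*=\delta(z)=\theta(0)$. The level set $\{\theta=s_*\}$ is an interval that contains $0$ and has length at least $\eta$. Hence $1+\dot\delta(z)=\theta'(0)=0$. ∎

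### C.2 The Encoder

Let $P(z)=\Phi_{\delta(z)}(z)$ and $\bar f=(\bar e\circ P,\delta)$, as in (1). This map is locally Lipschitz and $O(\eta)$-close to $(\bar e,0)$. It is bi-Lipschitz on $Q$, since it has the Lipschitz left inverse $(v,s)\mapsto\Phi_{-s}(\bar e^{-1}(v))$.

Along an execution, $P(\Phi_tz)=\Phi_{\theta(t)}(z)$. We claim that
$$\dot{\bar f}(z)=\Big((1+\dot\delta(z))\,De(x)V(x),\ \dot\delta(z)\Big)\qquad\text{for every }x\in\pi^{-1}(P(z)).\tag{4}$$
If $P(z)\notin\Sigma$, this is the chain rule. If $P(z)\in\Sigma$, then $\theta'(0)=0$ by Lemma 8. Since $s\mapsto\bar e(\Phi_sz)$ is Lipschitz, the first component of $\bar f$ then has derivative zero, in agreement with (4).

Locally, $P$ takes values in one box. On the closed set $P^{-1}(\pi E_w)$, we may substitute $x=\xi_w^{-1}(c(P(z)))$ in (4), which gives a Lipschitz function of $z$. By Lemma 1, applied along segments in a box, $\dot{\bar f}$ is locally Lipschitz. Thus $\bar f$ is adapted, and Lemma 5 proves Theorem 4. ∎

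### C.3 Proof of Corollary 1

Take $\hat M=U\times\{\pm1\}^q$ and $h_j=b_jg_j$. Let $S_j$ be the part of $M$ on the $j$-th exit hypersurface, and let $r_j$ flip $b_j$. Assumption 2 holds by hypothesis.

A maximal forward chain sets each $b_j$ with $g_j(x)=0$ to the common sign of the numbers $V_bg_j(x)$. A maximal backward chain sets it to the opposite sign. So Assumption 3 holds, and the classes are the fibers of the projection $e:M\to U$. Since $e$ is closed, it identifies $N$ with $U$.

Assumption 1 was used only to show that $c\circ\pi$ is locally Lipschitz. Here this follows directly: Lemma 1, applied to segments in $U$ and the closed sets $e(E_w)$, shows that $c\circ\bar e^{-1}$ is locally Lipschitz. The same estimate shows that the locally Lipschitz map $\bar e$ is locally bi-Lipschitz, and hence bi-Lipschitz on compact sets. The proof of Theorem 4 now applies with $k=n$. ∎
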